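# When uniformly stabilizable frozen models guarantee stabilizability of discrete-time nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the standing assumption of state-dependent Riccati and semidefinite-programming designs guarantees that the plant can be stabilized. We consider $x_{t+1}=A(x_t)x_t+B(x_t)u_t$ with $n$ states and $m$ unconstrained inputs, where $(A,B)$ is continuous and ranges in a compact set of stabilizable pairs with $\operatorname{rank}B=m$. Neither slow variation nor a common Lyapunov function is assumed. For $m=n-1$, let the unit normal to the range of $B(x)$ be confined to a compact semialgebraic set $\mathcal N$. We prove, in every dimension, that all such systems are globally geometrically stabilizable if and only if no great circle lies in $\mathcal N$ and is contractible there. This covers all planar systems and all polytopes of full-rank input matrices. The controller is a receding-horizon law, in general nonconvex and discontinuous. For controllable frozen pairs the criterion is the same, except that no condition is needed when $n=3$. For $m\le n-2$ the guarantee fails for every constant $B$.

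## I. Introduction

Linear design tools are often applied to a nonlinear plant by writing its drift as $A(x)x$ and freezing the matrices at the current state. A Riccati equation or a semidefinite program (SDP) is solved for the frozen pair $(A(x),B(x))$, and the computation is repeated along the trajectory [1]–[3].

These methods start from the assumption that every frozen pair is stabilizable. The assumption makes each linear problem solvable, but what it says about the nonlinear plant is much less clear. Dai [1] shows that, for scalar systems with input gain bounded away from zero, the frozen SDP yields geometric stability. The estimate of the region of attraction (RoA) obtained there does not depend on how fast the coefficients vary. In higher dimension, the stability theorem of [1] assumes that a coupled sequence of SDPs stays feasible.

This leads to a question that precedes the choice of a controller: when does a uniform bound on the frozen costs guarantee that some controller stabilizes the plant?

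*Related work.* Hammett, Hall and Ridgely [4], [5] compared frozen and true controllability in continuous time. They showed that the two notions differ in general, and [4] gives stability results for scalar systems and for constant invertible input matrices. Frozen designs can fail under fast variation [6], and the usual guarantees therefore add a hypothesis. Examples are slow variation [7], locality or feasibility of a terminal constraint [8], and stabilizability under arbitrary switching, for which exact convex conditions are known [9]. The classical fixed-point approach to controllability [10] requires controllability of the time-varying systems obtained along all candidate paths. The example in Section V-A is covered by our results although one of these time-varying systems is not even stabilizable. Degree and homology arguments are well known as sources of necessary conditions for continuous stabilization [11], [12]. Here they give a sufficient condition.

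*Contribution.* We treat discrete-time systems with continuous coefficients and unconstrained inputs, whose frozen pairs range in a compact set of stabilizable pairs with $B$ of full column rank. The paper makes two contributions.

First, we prove global geometric stabilizability in every dimension when one direction is unactuated, under a topological condition on the set in which that direction ranges. The cost bound and the prediction horizon depend only on the set of frozen pairs. They come from a compactness argument and are not explicit. For controllable planar pairs we also give an explicit steering time of optimal order.

Second, we show that the condition is necessary for such a guarantee, and that no restriction on $B$ gives one when two directions are unactuated. There is a single exception to necessity. With three states, two inputs and controllable pairs, the guarantee always holds, because a full turn is a noncontractible loop in $SO(3)$.

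*Outline.* Section II states the problem. Section III treats controllable planar pairs by an elementary argument. Section IV contains the general results. Section V examines three systems, and Section VI concludes.

## II. Preliminaries and problem statement

### A. Notation

The Euclidean norm is $|\cdot|$, and $\mathbb B_\rho$ is the closed ball of radius $\rho$ about the origin. The unit sphere of a subspace $E$ is $S(E)$, and $S^{n-1}=S(\mathbb R^n)$. A *great circle* is a set $S(E)$ with $\dim E=2$. In an oriented plane, $J$ is the rotation by $\pi/2$.

We use Brouwer's theorem, the degree of maps of spheres, and the following standard facts [13], [14].

- A self-map of a compact polyhedron without fixed points has Lefschetz number zero.
- A full turn about a fixed axis is a noncontractible loop in $SO(3)$.
- A compact semialgebraic set is triangulable, and hence is a retract of one of its neighborhoods.

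### B. The frozen LQR program

For a pair $(A,B)$, let $\gamma(A,B)$ be the value of

$$\min_{K,\;P\succeq I}\ \operatorname{tr}P+\operatorname{tr}(KPK^\top)\quad\text{s.t.}\quad (A+BK)P(A+BK)^\top-P+I\preceq0. \tag{1}$$

This is the linear quadratic regulator (LQR) problem with identity weights, which becomes an SDP after a change of variables [1]. It is feasible exactly when the pair is stabilizable. The sublevel sets of $\gamma$ are closed, because a bound on the cost bounds $P$ and $K$. Moreover, $\gamma$ is bounded near every stabilizable pair, because a stabilizing gain also works for nearby pairs.

Suppose that $B\in\mathbb R^{n\times(n-1)}$ has full column rank. Let $y$ be the unit vector with $y^\top B=0$ and $\det[B\ \ y]>0$, and put

$$z=A^\top y,\qquad \lambda=y^\top z,\qquad z_\perp=z-\lambda y. \tag{2}$$

These quantities depend continuously on the pair. By the Hautus test, the pair is controllable if and only if $z_\perp\ne0$. It is stabilizable if and only if $z_\perp\neq0$ or $|\lambda|<1$.

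**Proposition 1.** *Let $\Sigma$ be a compact set of stabilizable pairs with $\operatorname{rank}B=m=n-1$. There are $r\in[0,1)$ and a continuous map $v:\Sigma\to\mathbb R^n$ such that*

$$y^\top v=1,\qquad |z^\top v|\le r. \tag{3}$$

*If all pairs in $\Sigma$ are controllable, one can take $r=0$.*

*Proof.* See Appendix A. ∎

### C. Problem formulation

Consider

$$x_{t+1}=A(x_t)x_t+B(x_t)u_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m, \tag{4}$$

where $1\le m\le n$ and $A,B$ are continuous on $\mathbb R^n$.

**Assumption 1.** The pairs $(A(x),B(x))$ lie in a compact set $\Sigma$ of stabilizable pairs with $\operatorname{rank}B=m$.

**Assumption 2.** Assumption 1 holds with a set $\Sigma$ of controllable pairs.

By Section II-B, Assumption 1 says exactly that $A(x)$, $B(x)$, a left inverse of $B(x)$, and the frozen cost $\gamma(A(x),B(x))$ are bounded.

**Definition 1.** System (4) is *geometrically stabilizable* if there are $C\ge1$, $\rho\in(0,1)$ and a bounded, possibly discontinuous, gain $K(\cdot)$ such that $u_t=K(x_t)x_t$ gives $|x_t|\le C\rho^t|x_0|$ for all $x_0$ and $t$.

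We ask when the assumptions imply this property. If $m=n$, the gain $-B^{-1}A$ suffices. If $m=n-1$, write $y(x),z(x),v(x)$ for the vectors in (2) and (3) at the pair $(A(x),B(x))$. The successors of $x$ then form the hyperplane

$$H(x)=\{x':y(x)^\top x'=g(x)\},\qquad g(x):=z(x)^\top x. \tag{5}$$

Its point nearest to the origin is $g(x)y(x)$.

## III. Planar system control design

In the plane, the sets (5) are lines. Two nonparallel lines meet, and at the common point they see the same frozen pair. This distinguishes dependence on the state from dependence on time.

Under Assumption 2, the angle between the lines spanned by $y(x)$ and $z(x)$ has a positive lower bound.

**Theorem 1.** *Let $n=2$, $m=1$, and let Assumption 2 hold. If this angle is at least $\alpha\in(0,\pi/2]$ for all $x$, then every state can be steered to the origin in at most $\lfloor\pi/\alpha\rfloor+3$ steps. For each $\alpha$, there are such a system and a state that require more than $\pi/(4\alpha)$ steps.*

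*Proof.* Let $k=\lfloor\pi/\alpha\rfloor+1$, and choose $\delta\in(0,\alpha)$ with $k(\alpha-\delta)>\pi$. By (5), it suffices to reach a zero of $g$ in at most $k+1$ steps. Suppose that this is impossible from $x_0$.

Then $g$ has constant sign on $\ell_0=H(x_0)$. After replacing $(y,z)$ by $(-y,-z)$ if necessary, the sign is positive. Let $\phi,\zeta:\mathbb R^2\to\mathbb R$ be continuous arguments of $y$ and $z$. By choosing the orientation and adding a multiple of $2\pi$, we arrange that

$$\alpha\le\zeta-\phi\le\pi-\alpha.$$

On $G=\{g>0\}$, let $\vartheta(x)$ be the unique argument of $x$ with $|\vartheta-\zeta|<\pi/2$. This function is continuous. Along a line $\ell\subset G$ it runs through an interval $(\beta_\ell-\pi/2,\beta_\ell+\pi/2)$, where $\beta_\ell$ is an argument of the point of $\ell$ nearest to the origin. Since nonparallel lines meet,

$$|\beta_\ell-\beta_{\ell'}|<\pi\quad\text{for nonparallel lines }\ell,\ell'\subset G. \tag{6}$$

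Suppose that $\ell_t\subset G$ is reachable in $t+1$ steps, with $t<k$, and write $\beta_t=\beta_{\ell_t}$. Near one end of $\ell_t$ we have $\zeta<\beta_t+\delta$, and near the other we have $\zeta>\beta_t-\delta$. Hence some $x_{t+1}\in\ell_t$ satisfies $|\zeta(x_{t+1})-\beta_t|<\delta$. At this point,

$$\alpha-\delta<\beta_t-\phi(x_{t+1})<\pi. \tag{7}$$

The line $\ell_{t+1}=H(x_{t+1})$ is therefore not parallel to $\ell_t$. It meets $G$ and contains no zero of $g$, so it lies in $G$. As $g(x_{t+1})>0$, the numbers $\beta_{t+1}$ and $\phi(x_{t+1})$ agree modulo $2\pi$. By (6) and (7), they are equal.

Thus $\beta_t$ decreases at each step by an amount in $(\alpha-\delta,\pi)$. For some $t\le k$ we obtain $\pi<\beta_0-\beta_t<2\pi$, which contradicts (6).

For the second claim, let $\mathcal D$ be the set of points with $|x|\ge1$ and argument $\vartheta\in[-\pi,\pi/2-\alpha]$. Put $\zeta=\min\{0,\vartheta+\pi/2-\alpha\}$ on $\mathcal D$, and extend $\zeta$ continuously to the plane. Let $y$ have argument $\zeta-\alpha$, and let $z$ have argument $\zeta$ and length $1/\sin\alpha$. The system $A=yz^\top$, $B=-Jy$ satisfies the hypotheses.

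On $\mathcal D$ we have $|\vartheta-\zeta|\le\pi/2-\alpha$, so $g(x)\ge|x|$. If $x\in\mathcal D$ and $\zeta(x)\ge\alpha-\pi/2$, then every $x'\in H(x)$ lies in $\mathcal D$ and satisfies $\zeta(x')\ge\zeta(x)-2\alpha$. Every trajectory from $x_0=(1,0)$ therefore stays in $\mathcal D$ for $t\le\pi/(4\alpha)$. ∎

## IV. Higher-dimensional system control design

In higher dimension, the reachable hyperplanes can enclose a cylinder around the origin. The following condition on a set $\mathcal N\subseteq S^{n-1}$ prevents the state from being trapped outside it.

**Condition (G).** No great circle is both contained in $\mathcal N$ and contractible in $\mathcal N$.

### A. Online control with one unactuated direction

**Proposition 2.** *Let $m=n-1$, and let $\Sigma$ be as in Assumption 1. Suppose that one of the following holds:*

*(a) the normals $y$ of the pairs in $\Sigma$ lie in a compact semialgebraic set $\mathcal N$ satisfying (G);*

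*(b) $n=3$ and all pairs in $\Sigma$ are controllable.*

*Put $\tau=0$ if all pairs in $\Sigma$ are controllable, and $\tau=1/2$ otherwise. Then there is an integer $N$, depending only on $\Sigma$, with the following property. For every continuous $(A,B):\mathbb R^n\to\Sigma$ and every $x_0$, some trajectory of (4) with at most $N$ steps stays in $\mathbb B_{N|x_0|}$ and ends in $\mathbb B_{\tau|x_0|}$.*

*Proof.* See Appendix B. ∎

The proof studies the rays that meet a reachable hyperplane. Their complement is a convex cone. If the state cannot be reduced, the vector $v$ of Proposition 1 defines a map of these rays that fixes none of them. As in the topological proof of the Perron–Frobenius theorem, such a map cannot exist if the set of rays is contractible. In the remaining case, $y$ must cover a great sphere.

To obtain a feedback, solve at each time

$$V_T(x)=\min_{u_0,\dots,u_{T-1}}\ \sum_{t=0}^{T-1}\big(|x_t|^2+|u_t|^2\big)\quad\text{s.t. (4) and }x_0=x, \tag{8}$$

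and apply the first input of a minimizer. The program has no terminal constraint, so it is always feasible. A minimizer exists because the cost is continuous and coercive.

**Theorem 2.** *Under the hypotheses of Proposition 2, there is $\Gamma\ge1$, depending only on $\Sigma$, such that the following hold for every continuous $(A,B):\mathbb R^n\to\Sigma$.*

*(i) From each $x_0$, some input achieves $\sum_{t\ge0}(|x_t|^2+|u_t|^2)\le\Gamma|x_0|^2$.*

*(ii) If $T\ge1+\Gamma\ln(2\Gamma^2)$, the feedback defined by (8) satisfies $|u_t|^2\le\Gamma|x_t|^2$ and*

$$V_T(x_{t+1})\le\Big(1-\frac1{2\Gamma}\Big)V_T(x_t),\qquad |x_t|^2\le\Gamma\Big(1-\frac1{2\Gamma}\Big)^t|x_0|^2. \tag{9}$$

*In particular, (4) is geometrically stabilizable.*

*Proof.* Concatenating the trajectories of Proposition 2 gives $\sum_t|x_t|^2\le\frac43N^3|x_0|^2$. The inputs are $u_t=B(x_t)^\dagger(x_{t+1}-A(x_t)x_t)$, where the pseudoinverse $B^\dagger$ and $A$ are bounded on $\Sigma$. This proves (i).

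The passage from (i) to (ii) is the standard argument of [15], [16], which we recall. By (i), $|x|^2\le V_k(x)\le\Gamma|x|^2$ for all $k\ge1$. Let $\bar x_0=x,\dots,\bar x_{T-1}$ be optimal for (8). Each tail of this trajectory is optimal, so its cost is at most $\Gamma$ times its first stage cost. The tail costs thus shrink by the factor $1-1/\Gamma$ at each step, and

$$|\bar x_{T-1}|^2\le(1-1/\Gamma)^{T-1}V_T(x)\le V_T(x)/(2\Gamma^2).$$

Following the trajectory from $\bar x_1$ to $\bar x_{T-1}$ and then using (i), we obtain

$$V_T(\bar x_1)\le V_T(x)-|x|^2+\Gamma|\bar x_{T-1}|^2\le\Big(1-\frac1{2\Gamma}\Big)V_T(x).$$

This gives (9). The first input $u$ satisfies $|u|^2\le V_T(x)\le\Gamma|x|^2$. Hence the gain $K(x)=ux^\top/|x|^2$, with $K(0)=0$, is bounded. ∎

*On the region of attraction.* Suppose that the hypotheses hold only on $\mathbb B_{\bar r}$. Extend $A$ and $B$ by composing them with the radial projection onto that ball, and use the extension in (8). By (9), solutions starting in $\mathbb B_{\bar r/\sqrt\Gamma}$ never leave $\mathbb B_{\bar r}$, so the smaller ball is an RoA estimate. It has the form of the scalar estimate in [1, Thm. 1], and it is likewise independent of how fast $A$ and $B$ vary.

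*On uniformity.* Compactness of $\Sigma$ cannot be dropped. The system $x_1^+=(1+x_2)x_1+x_2$, $x_2^+=u$ has controllable frozen pairs and leaves the line $x_1=-1$ invariant. Examples of this kind are familiar in continuous time; cf. [5].

*On continuous time.* Theorems 1 and 2 may use large steps, and their continuous-time analogues are false. Let $x=\Psi(\xi)=e^{\varphi(|\xi|)J}\xi$ in the plane, where $\varphi$ is smooth, vanishes near $0$, and equals $\ln|\xi|$ for $|\xi|\ge1$. Both $D\Psi$ and its inverse are bounded. Put

$$A=D\Psi\,\tilde A\,(D\Psi)^{-1},\qquad B=D\Psi\,e_2,\qquad \tilde A=e_1e_1^\top(I-J)^{-1}.$$

The pair $(\tilde A,e_2)$ is controllable, so Assumption 2 holds. For $|\xi|\ge1$ we have $(D\Psi)^{-1}x=(I-J)\xi$. Hence $\dot x=Ax+Bu$ gives $\dot\xi_1=\xi_1$ there, whatever the input.

### B. Exactness of the conditions

#### 1) A contractible great circle

**Proposition 3.** *Let $m=n-1$, and suppose that $\mathcal N\subseteq S^{n-1}$ violates (G). Then some system satisfying Assumption 1, with $y(x)\in\mathcal N$ for all $x$, has a nonempty open set of initial states from which $|x_t|\ge2^t$ for every input. If $n\ge4$, it can be chosen to satisfy Assumption 2.*

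*Proof.* Let $S(E)$ be the contractible great circle, $\Delta$ the closed unit disc of $E$, and $\Pi$ the orthogonal projection onto $E$. There is a continuous map $\psi:\Delta\to\mathcal N$ with $\psi(\xi)=J\xi$ on $S(E)$. Since $\Delta$ is contractible, $\psi(\xi)^\perp$ has a continuous orthonormal frame $U(\xi)$ with $\det[U\ \ \psi]=1$.

Let $\omega(\xi)=\xi-(\psi^\top\xi)\psi$. Then $\omega\perp\psi$ on $\Delta$, and $\omega(\xi)=\xi$ on $S(E)$. Define

$$A(x)=2\psi(\xi)\omega(\xi)^\top,\qquad B(x)=U(\xi),\qquad \xi=\frac{\Pi x}{\max\{1,|\Pi x|\}}.$$

The frozen pairs form a compact set and $A(x)^2=0$, so Assumption 1 holds. If $|\Pi x_t|\ge1$, then $\psi\in S(E)$ and $\psi^\top x_{t+1}=2|\Pi x_t|$. Hence $|\Pi x_{t+1}|\ge2|\Pi x_t|$.

If $n\ge4$, the sphere $S^{n-2}$ is simply connected. The loop $\xi\mapsto U(\xi)^\top\xi$ on $S(E)$ then extends to a continuous map $q:\Delta\to S^{n-2}$. Taking $\omega=Uq$ instead leaves the argument unchanged and gives $|z_\perp|=2$ everywhere. ∎

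#### 2) Two unactuated directions

**Proposition 4.** *Let $1\le m\le n-2$, and let $B$ be any constant matrix of rank $m$. There is a smooth $A(\cdot)$ satisfying Assumption 2 such that, from a nonempty open set of initial states, $|x_t|\to\infty$ for every input.*

*Proof.* First let $n=3$ and $m=1$. With $x=(\xi,s)\in\mathbb C\times\mathbb R$, consider

$$\xi^+=a(x)\xi+b(x)s,\qquad s^+=u.$$

A frozen pair is controllable whenever $b\ne0$ and $\operatorname{Im}a\ne0$. For $k=0,\dots,3$, let

$$\mathcal S_k=\{i^k\rho e^{i\psi}:\ \rho\ge1,\ |\psi|\le\pi/8\}.$$

Choose smooth real functions $\kappa,\psi,\vartheta$ of $x$ that on $\mathcal S_k\times\mathbb R$ equal $k$, the angle $\psi$ above, and $\arctan(s/|\xi|)$, respectively. We may arrange that $|\psi|\le\pi/6$ everywhere. Set

$$a=(2i+\sin\vartheta)e^{-i\psi},\qquad b=-e^{i(\kappa\pi/2-\vartheta)}.$$

Then $\operatorname{Im}a\ge1$, $|a|\le3$ and $|b|=1$, so Assumption 2 holds. For $\xi\in\mathcal S_k$, the identity $|\xi|\sin\vartheta=s\cos\vartheta$ gives

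$$\xi^+=i^{k+1}\big(2|\xi|+s\sin\vartheta\big),\qquad s\sin\vartheta\ge0.$$

Thus $\xi$ moves to the next sector and at least doubles in modulus, whatever the value of $s$.

For general $n$ and $m$, insert $n-m-2$ delays in the input and append $m-1$ states, each set by its own input. This preserves controllability of the frozen pairs and the growth of $\xi$. A linear change of coordinates gives the prescribed $B$. ∎

We can now state the exact criterion. It concerns guarantees for a whole class of systems. An individual member of a failing class may still be stabilizable.

**Theorem 3.** *Let $m=n-1\ge1$, and let $\mathcal N\subseteq S^{n-1}$ be compact and semialgebraic. Consider the systems (4) with $y(x)\in\mathcal N$ for all $x$.*

*(i) All those satisfying Assumption 1 are geometrically stabilizable if and only if (G) holds.*

*(ii) All those satisfying Assumption 2 are geometrically stabilizable if and only if (G) holds or $n=3$. In that case, every state can be steered to the origin in a number of steps bounded in terms of $\Sigma$ and $\mathcal N$.*

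*Proof.* For sufficiency, restrict $\Sigma$ to the compact subset on which $y\in\mathcal N$, and apply Proposition 2 and Theorem 2. Necessity follows from Proposition 3. Here we use that (G) always holds for $n=2$, since $S^1$ is not contractible. ∎

**Corollary 1.** *Each assumption implies geometric stabilizability of all systems (4) in the indicated class exactly in the following cases.*

| Input matrix $B(x)$ | Assumption 1 | Assumption 2 |
|---|---|---|
| No further restriction | $m=n$ or $(n,m)=(2,1)$ | $m=n$ or $(n,m)\in\{(2,1),(3,2)\}$ |
| In a given nonempty compact convex set of rank-$m$ matrices | $m\ge n-1$ | $m\ge n-1$ |

*Proof.* The case $m=n$ is immediate, and Proposition 4 settles $m\le n-2$. For $m=n-1$, the first row is Theorem 3 with $\mathcal N=S^{n-1}$.

For the second row, suppose that two matrices $B,B'$ in the convex set have opposite normals. Then $B'=BQ$ with $\det Q<0$, so $Q$ has an eigenvalue $-\mu<0$. The convex combination $(B'+\mu B)/(1+\mu)$ loses rank, which is impossible. The compact set of normals therefore contains no antipodal points. The same is true of a cover $\mathcal N$ by finitely many sufficiently small closed caps. This set is semialgebraic and contains no great circle. ∎

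## V. Case study

### A. A planar system beyond frozen and switching designs

Consider

$$x_{t+1}=2Jx_t+b(x_t)u_t,$$

where $b$ is any continuous unit vector field. Here $y=Jb$ and $z=2b$, so $\alpha=\pi/2$. By Theorem 1, every state can be steered to the origin in five steps.

Continuity matters even at a single point. For $b(x)=x/|x|$, every input gives $|x_{t+1}|\ge2|x_t|$.

Now choose a smooth $b$ that, for $|x|\ge1$, equals $e_1$ on the first axis and $e_2$ on the second. In the coordinates $(b^\top x,y^\top x)$, the frozen Riccati solution is diagonal and the LQR input is a multiple of $y^\top x$. Starting from $e_1$, the frozen LQR therefore applies zero input forever, and $|x_t|=2^t$.

No certificate valid under arbitrary switching exists either. If $b$ alternates in time between $e_1$ and $e_2$, the first coordinate is multiplied by $-4$ every two steps, for all inputs.

### B. A quaternionic system

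Identify $\mathbb R^4$ with the quaternions, and put $\xi=x_1+x_2\mathbf i$. Let $\chi$ be smooth, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Let $q(x)$ be the unit vector along $\xi+\chi(|\xi|)\mathbf j$, and consider

$$x^+=2\langle q,x\rangle\,\mathbf iq+u_1q+u_2\,\mathbf jq+u_3\,\mathbf kq.$$

The system is smooth, and all its frozen pairs are orthogonally equivalent to one controllable pair. Nevertheless, $|\xi|\ge1$ implies $|\xi^+|\ge2|\xi|$ for every input. By Theorem 3, no such example exists with three states and two inputs.

### C. A system that encodes Brouwer's theorem

The last example explains why a fixed-point argument appears, even for constant $B$. Let $F$ be a continuous self-map of $[-1,1]^m$, let $\mathrm{pr}$ be the projection onto this cube, and fix $\epsilon\in(0,1]$. With state $(c,s)\in\mathbb R\times\mathbb R^m$, put $q=s/\max\{1,c\}$ and $\beta=q-F(\mathrm{pr}\,q)$. Consider

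$$c^+=ac+b^\top s,\qquad s^+=u,$$

where

$$b=\frac{\beta}{\max\{1,|\beta|\}},\qquad a=\Big(2+\frac m4\Big)\min\Big\{1,\max\Big\{0,\frac{2|\beta|}{\epsilon}-1\Big\}\Big\}.$$

At each state, $a=0$ or $|b|\ge\epsilon/2$, so Assumption 1 holds. A fixed point of $F$ yields an input that reaches the origin in two steps.

On the other hand, $b^\top q\ge-m/4$. Hence $c\ge1$ implies $c^+\ge2c$ unless $|\beta|<\epsilon$, in which case $\mathrm{pr}\,q$ is an $\epsilon$-fixed point of $F$. From the state $(1,0)$, any controller that achieves $c_t<2^t$ has thus produced an approximate fixed point by time $t$. That task requires exponentially many evaluations in the worst case [17] and is PPAD-complete [18]. Without further structure, one should not expect an efficient online scheme with moderate transients.

## VI. Conclusions

For continuous discrete-time models with unconstrained inputs and input matrices of uniformly full column rank, we have determined when bounded frozen models and costs guarantee stabilizability. With one unactuated direction, the only obstruction is a contractible great circle of normals. For controllable pairs in dimension three, even this obstruction disappears. With two unactuated directions, no restriction on $B$ alone suffices. Explicit bounds on $\Gamma$, and input matrices of varying rank, remain open.

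## Appendix

### A. Proof of Proposition 1

For $\epsilon>0$, let $v=y-\lambda z_\perp/(|z_\perp|^2+\epsilon)$. Then $y^\top v=1$ and

$$z^\top v=\frac{\lambda\epsilon}{|z_\perp|^2+\epsilon}.$$

On the compact subset of $\Sigma$ where $|\lambda|\ge1$, the vector $z_\perp$ is bounded away from zero. Hence $|z^\top v|<1$ there for small $\epsilon$. Elsewhere, $|z^\top v|\le|\lambda|<1$. By compactness, $r=\max_\Sigma|z^\top v|<1$. If all pairs are controllable, take $\epsilon=0$. ∎

### B. Proof of Proposition 2

Take $v$ and $r$ from Proposition 1, with $r=0$ if $\tau=0$. Fix $L,M\ge1$ such that $|z|\le L$ and $|v|\le M$ on $\Sigma$. Wherever $g(x)\neq0$, write

$$\sigma(x)=\operatorname{sgn}g(x),\qquad \nu(x)=\sigma(x)y(x),$$

so that $H(x)=\{x':\nu(x)^\top x'=|g(x)|\}$.

**Step 1: limiting hyperplanes.** Suppose that the proposition is false. Replacing $(A(x),B(x))$ by $(A(\mu x),B(\mu x))$ rescales all trajectories. So for each integer $j\ge1$ there are a system $\mathsf S_j$ and a unit vector $x_0^j$ from which no trajectory in $\mathbb B_j$ with at most $j$ steps ends in $\mathbb B_\tau$.

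For $1\le s\le j$, let $\mathcal X_s^j$ be the set of endpoints of the trajectories of $\mathsf S_j$ from $x_0^j$ that have at most $s-1$ steps and stay in $\mathbb B_s$. These sets are nonempty, compact, and increasing in $s$. On $\mathcal X_s^j$ we have $|g|>\tau$, since otherwise the successor $g(x)y(x)$ lies in $\mathbb B_\tau$. Hence

$$\mathcal H_s^j=\{(\nu(x),|g(x)|):x\in\mathcal X_s^j\}$$

is a compact subset of $S^{n-1}\times(\tau,Ls]$.

Pass to a diagonal subsequence in $j$ along which, for every $s$, the sets $\mathcal H_s^j$ converge in the Hausdorff metric to some $\mathcal H_s\subseteq S^{n-1}\times[\tau,Ls]$. Let $\mathcal H=\bigcup_s\mathcal H_s$, and let $\mathcal V$ be the closure of the projection of $\mathcal H$ to $S^{n-1}$. Define

$$h(x)=\max_{\nu\in\mathcal V}\nu^\top x,\qquad \Omega=\{h>0\},\qquad \mathcal R=\{h\le0\}.$$

The set $\mathcal R$ is a closed convex cone different from $\mathbb R^n$. If $\tau=1/2$, define also

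$$p(x)=\sup_{(\nu,a)\in\mathcal H}\nu^\top x/a.$$

These objects are fixed from now on.

**Step 2: reachable points on the rays of $\Omega$.** Let $Z\subset\Omega$ be compact, and let $\delta>0$. We claim that there are an index $j$ and a continuous map $X:Z\to\mathbb R^n$, with $X(\theta)$ a positive multiple of $\theta$, such that $\mathsf S_j$ satisfies the following at every $x=X(\theta)$:

$$g(x)\ne0,\qquad \operatorname{dist}(\nu(x),\mathcal V)\le\delta, \tag{10}$$

and, if $\tau=1/2$,

$$p(x)\le1+\delta,\qquad \pm\frac{y(x)^\top x}{g(x)}\le p(\pm x)+\delta. \tag{11}$$

By compactness, there are $s_0$ and $\beta>0$ such that $\max_{\mathcal H_{s_0}}\nu^\top\theta\ge2\beta$ on $Z$. For large $j$ and $s_0\le s\le j$, the continuous function

$$p_s^j(\theta)=\max_{(\nu,a)\in\mathcal H_s^j}\nu^\top\theta/a$$

is therefore at least $\beta/(Ls_0)$ on $Z$. Put $X(\theta)=\theta/p_s^j(\theta)$. Then $|X|\le R$ for a constant $R$ independent of $s$ and $j$.

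Since $p_s^j(X(\theta))=1$, the point $X(\theta)$ lies on $H(x')$ for some $x'\in\mathcal X_s^j$. If $s\ge R$ and $j>s$, it follows that $X(\theta)\in\mathcal X_{s+1}^j$. Thus $g(x)\ne0$ and $(\nu(x),|g(x)|)\in\mathcal H_{s+1}^j$. For fixed $s$ and $j\to\infty$, this pair approaches $\mathcal H_{s+1}$ uniformly in $\theta$. This gives (10).

If $\tau=1/2$, all offsets $a$ are at least $1/2$. The functions $p_s(x)=\max_{\mathcal H_s}\nu^\top x/a$ are then 2-Lipschitz and increase to $p$, so they converge uniformly on $\mathbb B_R$. First choose $s\ge\max\{s_0,R\}$ with $p-p_s\le\delta/2$ on $\mathbb B_R$, and then take $j$ large. The first inequality in (11) follows from $p_s^j(x)=1$. The second follows from $y^\top x/g=\nu^\top x/|g|$ and the convergence of $\mathcal H_{s+1}^j$. This proves the claim.

**Step 3: no ray is fixed.** From now on, $\delta$ is small enough that $M\delta\le1/2$ and $r(1+2\delta)<1$. Given $Z$, take $X$ from Step 2 and define

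$$w(\theta)=\sigma(x)v(x),\qquad x=X(\theta).$$

This map is continuous, and $\nu(x)^\top w(\theta)=1$. By (10), it takes values in

$$\mathcal W=\{w:\ |w|\le M,\ h(w)\ge1/2\}.$$

Suppose that $x=X(\theta)$ equals $\mu v(x)$ for some real $\mu$. Then $y^\top x=\mu$ and $g=\mu z^\top v$. As $g\ne0$, we must have $r>0$, hence $\tau=1/2$, and

$$\Big|\frac{y^\top x}{g}\Big|\ge\frac1r>1+2\delta. \tag{12}$$

Comparing (12) with (11) gives two conclusions.

- **(A)** The vector $w(\theta)$ is never a positive multiple of $\theta$. Otherwise $\mu$ has the sign of $g$, so $y^\top x/g>1+2\delta$.
- **(B)** If $\tau=0$, or if $p(-\theta)\le p(\theta)$, then $w(\theta)$ is not a multiple of $\theta$ at all.

**Step 4: $\mathcal R$ is a subspace.** Otherwise there is $e\in\mathcal R$ with $-e\in\Omega$. Put

$$\chi(x)=\min\{1,\max\{0,2h(x)\}\},\qquad \Phi(x)=\chi(x)x-(1-\chi(x))e.$$

If $\chi(x)>0$, then $h(\Phi(x))\ge\chi(x)h(x)>0$, because $\nu^\top e\le0$ on $\mathcal V$. If $\chi(x)=0$, then $\Phi(x)=-e$. Hence $Z=\Phi(\mathbb B_M)$ is a compact subset of $\Omega$.

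The map $w\circ\Phi$ sends $\mathbb B_M$ into $\mathcal W\subset\mathbb B_M$. By Brouwer's theorem it has a fixed point $\theta\in\mathcal W$. Since $\Phi$ is the identity on $\mathcal W$, we get $w(\theta)=\theta$, contrary to (A).

**Step 5: the normals cover a great sphere.** Let $E=\mathcal R^\perp$ and $d=\dim E\ge1$, and let $\Pi$ be the orthogonal projection onto $E$. Then $\mathcal V\subseteq S(E)$, and $|\Pi w|\ge1/2$ on $\mathcal W$. For $D\ge2M$, take

$$Z=\{\theta:\ |\Pi\theta|=1,\ |\theta-\Pi\theta|\le D\}\subset\Omega.$$

Suppose that $d=1$, and write $S(E)=\{\pm e\}$. If $\tau=1/2$, choose the sign so that $p(-e)\le p(e)$, and note that $p=p\circ\Pi$. The map $w/(e^\top w)$ sends the compact convex set $\{\theta\in Z:\Pi\theta=e\}$ into itself. Its fixed point contradicts (B). Hence $d\ge2$.

The set $Z$ is now connected, so $\sigma\circ X$ is a constant, which we denote by $\sigma$. By (A), the self-map $w/|\Pi w|$ of $Z$ has no fixed point. As $Z$ is the product of $S(E)$ and a ball, its Lefschetz number is $1+(-1)^{d-1}k$, where $k$ is its degree on $H_{d-1}(Z)\cong\mathbb Z$. Thus $k=(-1)^d$.

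By (10), $|\nu-\Pi\nu|\le\delta$ along $X$. Hence $(\Pi\nu)^\top\Pi w\ge1-M\delta>0$, and $\Pi\nu$ is linearly homotopic to $\Pi w$ in $E\setminus\{0\}$. We conclude that, on every slice $S(E)+q$ with $q\in\mathcal R$ and $|q|\le D$, the map

$$\hat y=\frac{\Pi y\circ X}{|\Pi y\circ X|}\quad\text{has degree }\pm1,\qquad\text{and}\qquad |\hat y-y\circ X|\le2\delta. \tag{13}$$

**Step 6: case (a).** A map of nonzero degree is onto. By (13), every point of $S(E)$ is within $2\delta$ of $\mathcal N$. Since $E$ does not depend on $\delta$, it follows that $S(E)\subseteq\mathcal N$. If $d\ge3$, every great circle of $S(E)$ is contractible in $S(E)$, which contradicts (G).

Let $d=2$. The loop $y\circ X$ on $S(E)$ is contractible in $\mathcal N$ through the loops $y(\mu X)$, $0\le\mu\le1$. Choose $\delta$ so small that a retraction onto $\mathcal N$ is defined within distance $2\delta$ of $\mathcal N$. Applying it to the segments between $y\circ X$ and $\hat y$ shows that these loops are homotopic in $\mathcal N$. By (13), the great circle $S(E)$ is contractible in $\mathcal N$, which again contradicts (G).

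**Step 7: case (b).** If $d=3$, then $\hat y=y\circ X$ is null-homotopic through $y(\mu X)$, contrary to (13). So $d=2$. Let $e$ be a unit vector spanning $\mathcal R$, and let $\epsilon_0=\min_\Sigma|z_\perp|>0$. Choose $D$ large and $\delta$ small, so that $L/D+L\delta\le\epsilon_0/2$.

Along $x=X(\theta)$, $\theta\in S(E)+De$, consider the loop of orthonormal pairs

$$(\nu,\omega)=\sigma\Big(y,\frac{z_\perp}{|z_\perp|}\Big).$$

With $\sigma$ held constant, the right-hand side is defined and continuous on all of $\mathbb R^3$. The loop is therefore contractible in the space of linearly independent pairs of vectors.

On the other hand, $\sigma g(x)>0$ gives $\sigma z^\top\theta>0$, and so $\sigma z^\top e\ge-L/D$. Since $|y^\top e|\le\delta$ and $|\lambda|\le L$, we obtain

$$\omega^\top e\ge-\frac{L/D+L\delta}{\epsilon_0}\ge-\frac12.$$

The projection $e'$ of $e$ onto $\nu^\perp$ satisfies $|e'|>1/2$ and $\omega^\top e'=\omega^\top e$. Hence $e'$ is not a negative multiple of $\omega$, and the pairs $(\nu,(1-\mu)\omega+\mu e)$, $0\le\mu\le1$, are linearly independent. The loop is thus homotopic to $(\nu,e)$, and then to $(\sigma\hat y,e)$.

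By (13), the last loop is homotopic to one full turn about the axis $e$. Gram–Schmidt orthonormalization, completed by the cross product, maps linearly independent pairs continuously to $SO(3)$, where a full turn is not contractible. This contradiction completes the proof. ∎
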